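\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb F_q}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}

\title{A short proof of the list decoding bound for toric codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brazitikos, Garefalakis and Tzanaki bounded the radius of a Guruswami--Sudan
decoder for toric codes, when the evaluation set contains a box that is large
enough relative to a suitable dilate of the polytope. Their proof rests on the
footprint bound with multiplicities of Geil and Thomsen. We give a
self-contained proof, in which that bound follows from one short induction and
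the fact that a concave function lies above its chord. One of the two
restrictions on the first $m-1$ coordinates of the polytope is not needed. We
also recover the cubic operation count, with the cost of univariate root finding
over $\Fq$ listed separately.
\end{abstract}

\section{Introduction}

Fix a finite field $\Fq$ and a lattice polytope $P\subseteq\R_{\ge0}^m$. Write
$X=(X_1,\ldots,X_m)$ and
\[
\cL_q(P)=\operatorname{Span}_{\Fq}\{X^\beta:\beta\in P\cap\Z^m\}.
\]
Evaluating these polynomials on a set $S=\{p_1,\ldots,p_n\}\subseteq(\Fq^*)^m$
produces the \emph{toric code} of $P$. Throughout, $S$ contains a box
$S_1\times\cdots\times S_m$ with $|S_j|=s_j\ge1$. To list decode this code from
$n-t$ errors is to solve the following problem.

\begin{problem}[Polynomial Reconstruction]\label{prob}
Given $y\in\Fq^n$ and an integer $t$, list all $f\in\cL_q(P)$ that satisfy
$f(p_i)=y_i$ for at least $t$ indices $i$.
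\end{problem}

The interpolation approach to this problem is due to Sudan \cite{Sudan} and to
Guruswami and Sudan \cite{GS}, who treated Reed--Solomon codes. It was carried
over to Reed--Muller codes by Pellikaan and Wu \cite{PW} and by Augot and
Stepanov \cite{AS}, and to general monomial codes on a box by Geil and Thomsen
\cite{GT11}. Brazitikos, Garefalakis and Tzanaki \cite{BGT} support the
interpolation polynomial on a dilated pyramid over $P$. Their main result
\cite[Theorem~8]{BGT} says that multiplicity $r$ and dilation $\lambda$ suffice
to correct any number of errors smaller than
\begin{equation}\label{eq:Phi}
\Phi_{\lambda,r}=\min_{\alpha\in\lambda P\cap\Z^m}\
\prod_{j=1}^m\Bigl(s_j-\frac{\alpha_j}{r}\Bigr),
\end{equation}
provided that the pyramid has enough lattice points and that the coordinates of
$\lambda P$ are small enough.

The difficulty of that theorem lies in a bound on zeros of multiplicity at least
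$r$, quoted from Geil and Thomsen \cite[Theorem~17]{GT17}. Its proof has three
stages. First, the number of zeros is bounded by a function $D$ defined through
nested integer optimization problems \cite{GT13}. Next, $D$ is estimated by
linear relaxation under ``Condition~A'', a system of about $r^2/2$ inequalities
\cite[Theorem~14]{GT17}. Finally, two minimizations by calculus show that the
explicit hypothesis implies Condition~A.

In this work we replace the three stages by one induction on the number of
variables. We slice the box as in Dvir, Kopparty, Saraf and Sudan
\cite[Lemma~8]{DKSS} and in \cite{GT13}, and we average over the slices as in
\cite{GT17}. The new ingredient is the induction hypothesis. Geil and Thomsen
carry their product bound through the induction for every multiplicity
$k\le r$, and this is what requires Condition~A. We carry only the \emph{chord}
of that bound between $k=1$ and $k=r$. A single inequality then suffices, and it
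follows from the hypothesis of \cite{BGT} by clearing a denominator.

Section~\ref{sec:prelim} fixes notation and includes, for completeness, the
standard root finder. Section~\ref{sec:footprint} contains the new argument.
Section~\ref{sec:method} deduces the main result, Theorem~\ref{thm:main}, and
recovers the theorem of \cite{BGT} as Corollary~\ref{coro:BGT}. Our operation
counts list univariate root finding over $\Fq$ separately, as explained in
Remark~\ref{rem:cost}. The proofs use no result from the papers cited.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Multiplicities and leading exponents}
A polynomial $F$ has \emph{multiplicity at least $k$} at a point $p$ if $F(X+p)$
contains no monomial of total degree less than $k$. Exponent vectors are ordered
lexicographically, with $X_1\succ\cdots\succ X_m$. Leading exponents and leading
coefficients always refer to this order.

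\paragraph{The interpolation space}
Put $L_P(k)=|kP\cap\Z^m|$. The polynomials supported on the $\lambda$-th dilate
of the pyramid over $P$ form the space
\[
V_\lambda=\Bigl\{\sum_{k=0}^{\lambda}Q_k(X)Y^k:\ Q_k\in\cL_q((\lambda-k)P)\Bigr\},
\qquad \dim V_\lambda=\sum_{k=0}^{\lambda}L_P(k).
\]
Convexity gives $aP+bP=(a+b)P$ for $a,b\ge0$. Translating by a vertex of $P$, we
see that $L_P$ is non-decreasing. Also, for $Q\in V_\lambda$ and $f\in\cL_q(P)$,
\begin{equation}\label{eq:support}
Q(X,f+Y)\in V_\lambda,\qquad\text{and in particular}\qquad Q(X,f)\in\cL_q(\lambda P).
\end{equation}

\paragraph{Root finding}
The next procedure is that of Roth and Ruckenstein \cite{RR}, adapted to several
variables (compare Wu \cite{Wu}). It is needed only for the operation count.

\begin{prop}\label{prop:roots}
Let $\mu\ge1$, $N=\dim V_\mu$ and $0\ne Q\in V_\mu$. All $f\in\cL_q(P)$ with
$Q(X,f)=0$ can be listed with $O(N^3)$ operations in $\Fq$, apart from finding
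the roots in $\Fq$ of non-zero univariate polynomials whose degrees add up to at
most $N$.
\end{prop}

\begin{proof}
Let $\beta_1\succ\cdots\succ\beta_K$ be the lattice points of $P$, so that
$K\mu\le N$. For $g\in\cL_q(P)$, let $h_{g,i}(T)\neq0$ be the leading coefficient
of $Q(X,g+TX^{\beta_i})\in\Fq[T][X]$. Write $Q(X,g+Y)=\sum_kR_k(X)Y^k$, omitting
zero terms, and let $\rho_k$ be the leading exponent of $R_k$. Then $T^k$ occurs
in $h_{g,i}$ exactly when $\rho_k+k\beta_i$ takes its largest value $\omega$. If
$f=g+cX^{\beta_i}+(\text{terms below }X^{\beta_i})$, the coefficient of
$X^\omega$ in $Q(X,f)$ is $h_{g,i}(c)$.

Start with the single candidate $g=0$. In round $i=1,\ldots,K$, replace each
candidate $g$ by all $g'=g+cX^{\beta_i}$ with $h_{g,i}(c)=0$. By the above, every
root is among the final candidates, and we keep those with $R_0=0$.

If $c$ is an $e$-fold root of $h_{g,i}$, then $T^e$ occurs in
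$h_{g',i}(T)=h_{g,i}(T+c)$. For $i<K$ and $k>e$, the exponents attached to $g'$
therefore satisfy $\rho_e-\rho_k\succeq(k-e)\beta_i\succ(k-e)\beta_{i+1}$. Hence
$\deg h_{g',i+1}\le e$. So the degrees in each round add up to at most $\mu$, and
at most $K\mu\le N$ candidates are created in all. For each of them we compute
$Q(X,g'+Y)$ from $Q(X,g+Y)\in V_\mu$ by the binomial theorem, with $O(\mu N)$
operations.
\end{proof}

\section{Footprint Bound}\label{sec:footprint}

In this section $S_1,\ldots,S_m$ may be finite non-empty subsets of any field
$\K$. Fix an integer $r\ge1$. For $\alpha\in\Z_{\ge0}^m$ put $x_j=\alpha_j/s_j$.
We call $\alpha$ \emph{admissible} if $x_j<1$ for $j<m$, $x_m<r$, and
\begin{equation}\label{eq:adm}
\prod_{j<m}\Bigl(1-\frac{x_j}{r}\Bigr)\le r\prod_{j<m}(1-x_j).
\end{equation}
The empty vector also counts as admissible. Deleting the last coordinate
preserves admissibility, because $0<1-x_j\le1-x_j/r$ for $j<m$.

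\begin{theorem}\label{thm:footprint}
Let $F\in\K[X]$ be non-zero, with admissible leading exponent $\alpha$. Then there
are at least $\prod_{j=1}^m(s_j-\alpha_j/r)$ points of
$S_1\times\cdots\times S_m$ at which $F$ has multiplicity less than $r$.
\end{theorem}

\begin{proof}
For $k\in\Z$, let $\nu_k(F)$ be the fraction of the box on which $F$ has
multiplicity less than $k$. Let $\ell_\alpha:\R\to\R$ be the affine function with
\[
\ell_\alpha(1)=\prod_{j=1}^m(1-x_j),\qquad
\ell_\alpha(r)=\prod_{j=1}^m\Bigl(1-\frac{x_j}{r}\Bigr),
\]
taken to be constant if $r=1$. We show by induction on $m$ that
\[
\nu_k(F)\ge\ell_\alpha(k)\qquad\text{for }k=1,\ldots,r.
\]
The theorem is the case $k=r$. For $m=0$ both sides equal $1$.

Let $m\ge1$. Write $X=(X',X_m)$, $\alpha=(\alpha',\alpha_m)$ and
$\ell=\ell_{\alpha'}$. The function $\ell$ is positive on $[1,r]$, since it is
positive at both ends. Condition \eqref{eq:adm} reads $\ell(r)\le r\ell(1)$, so
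$\ell(0)\ge0$.

As a polynomial in $X'$ over $\K[X_m]$, $F$ has leading exponent $\alpha'$, and
its leading coefficient $c(X_m)$ has degree $\alpha_m$. For $a\in S_m$, let
$u_a\ge0$ be the order of vanishing of $c$ at $a$, so that
$\sum_a u_a\le\alpha_m$. Let $G_a(X')$ be the coefficient of $Z^{u_a}$ in
$F(X',a+Z)$. By the choice of $u_a$, it is non-zero with leading exponent
$\alpha'$. A monomial of degree $d$ in $G_a(X'+b)$ gives a monomial of degree
$d+u_a$ in $F(X'+b,a+Z)$. Therefore
\begin{equation}\label{eq:slice}
\nu_k(F)\ge\frac1{s_m}\sum_{a\in S_m}\nu_{k-u_a}(G_a).
\end{equation}
If $u_a<k$, the induction hypothesis yields
\[
\nu_{k-u_a}(G_a)\ge\ell(k-u_a)
=\Bigl(1-\frac{u_a}{k}\Bigr)\ell(k)+\frac{u_a}{k}\,\ell(0)
\ge\Bigl(1-\frac{u_a}{k}\Bigr)\ell(k).
\]
If $u_a\ge k$, the inequality between the outer terms still holds, since the
last term is at most $0$. Substituting in \eqref{eq:slice}, we get
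\[
\nu_k(F)\ge\Bigl(1-\frac{x_m}{k}\Bigr)\ell(k).
\]
As a function of real $k>0$, the right side is an affine function minus
$x_m\ell(0)/k$, so it is concave. It equals $\ell_\alpha(k)$ at $k=1$ and at
$k=r$. Hence it is at least $\ell_\alpha(k)$ on $[1,r]$.
\end{proof}

\begin{remark}\label{rem:sharp}
Inequality \eqref{eq:adm} is one member of Condition~A, namely the case $s=1$ of
(A.3) in \cite[Definition~15]{GT17}. It cannot be replaced by a weaker condition
on $(x_1,\ldots,x_{m-1})\in[0,1)^{m-1}$. Indeed, choose $A_j\subseteq S_j$ with
$|A_j|=\alpha_j$ for $j<m$, and let
\[
F=\prod_{a\in S_m}(X_m-a)^{r-1}\ \prod_{j<m}\ \prod_{a\in A_j}(X_j-a).
\]
Here $x_m=r-1$ and $\nu_r(F)=\prod_{j<m}(1-x_j)$. For this $F$, the conclusion of
Theorem~\ref{thm:footprint} is equivalent to \eqref{eq:adm}.
\end{remark}

\section{Decoding Method}\label{sec:method}

We now analyse the algorithm of \cite[Section~4]{BGT}.

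\medskip
\noindent\textbf{Algorithm} \textit{Improved Method}\\
\textbf{Input:} $P$, $S$, a word $y\in\Fq^n$, and positive integers $t,\lambda,r$.\\
\textbf{Output:} The list required in Problem~\ref{prob}.
\begin{enumerate}
\item Find a non-zero $Q\in V_\lambda$ with multiplicity at least $r$ at
$(p_i,y_i)$ for $1\le i\le n$.
\item Find all $f\in\cL_q(P)$ with $Q(X,f)=0$, and return those that agree with
$y$ in at least $t$ positions.
\end{enumerate}

There are $\binom{m+r}{m+1}$ monomials of degree less than $r$ in $m+1$
variables. So step~1 is a homogeneous linear system whose number of equations is
\[
M=n\binom{m+r}{m+1}\ge rn.
\]

\begin{theorem}\label{thm:main}
Let $P\subseteq\R_{\ge0}^m$ be a lattice polytope, and let $S\subseteq(\Fq^*)^m$
be a set of $n$ points containing a box with sides of sizes $s_1,\ldots,s_m$. Let
$\lambda,r$ be positive integers such that
\begin{enumerate}
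\item $\sum_{k=0}^{\lambda}L_P(k)>M$, and
\item every $\alpha\in\lambda P\cap\Z^m$ is admissible.
\end{enumerate}
Then the Improved Method solves Problem~\ref{prob} for every integer
$t>n-\Phi_{\lambda,r}$, whichever $Q$ is chosen in step~1. It can be carried out
with $O(M^3)$ operations in $\Fq$, apart from univariate root finding, which adds
at most $O(qM)$ operations. The implied constants are absolute.
\end{theorem}

\begin{proof}
By the first assumption, step~1 has more unknowns than equations, so $Q$ exists.
Let $f\in\cL_q(P)$ and $F=Q(X,f)$. We obtain $F(X+p_i)$ from $Q(X+p_i,Y+y_i)$ by
substituting $f(X+p_i)-y_i$ for $Y$. If $f(p_i)=y_i$, the substituted polynomial
has no constant term, so $F$ has multiplicity at least $r$ at $p_i$.

Suppose that $F\ne0$. Its leading exponent lies in $\lambda P$ by
\eqref{eq:support}, so it is admissible. By Theorem~\ref{thm:footprint}, $f$ then
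disagrees with $y$ in at least $\Phi_{\lambda,r}>n-t$ positions. Thus every $f$
with at least $t$ agreements has $F=0$ and is returned in step~2.

It remains to count operations. Let $\mu$ be the least integer with
$\dim V_\mu>M$, so that $1\le\mu\le\lambda$. There are at most
$rs_1\cdots s_m\le M$ admissible vectors. Hence $L_P(\mu)\le L_P(\lambda)\le M$
and
\[
\dim V_\mu=\dim V_{\mu-1}+L_P(\mu)\le2M.
\]
Let $v$ be a vertex of $P$. If $Q\in V_\mu$ satisfies the multiplicity
conditions, so does $X^{(\lambda-\mu)v}Q\in V_\lambda$, and the two have the same
roots. We may therefore compute in $V_\mu$.

Every monomial $X^\beta Y^k$ of $V_\mu$ has total degree $O(M)$. Indeed
$k\le\mu<2M$, and $\beta$ is coordinatewise at most an admissible vector, so
$\sum_j\beta_j<\prod_j(\beta_j+1)\le M$. With Pascal's triangle tabulated, each
of the $O(M^2)$ entries of the linear system thus costs $O(M)$ operations.
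Gaussian elimination costs $O(M^3)$. Proposition~\ref{prop:roots} gives the roots
of $Q$ with $O(M^3)$ operations, and its univariate equations can be solved with
$O(qM)$ operations by trying every element of $\Fq$. The roots of $Q$ have at
most $\mu L_P(1)\le2M$ terms in all, so comparing them with $y$ costs $O(nM^2)$.
\end{proof}

The hypothesis of \cite[Theorem~8]{BGT} bounds $\alpha_j/s_j$, for $j<m$, by the
minimum of two fractions. The first fraction alone is enough.

\begin{coro}\label{coro:BGT}
Let $P$ and $S$ be as in Theorem~\ref{thm:main}, let $m,r\ge2$, and suppose that
$\sum_{k=0}^{\lambda}L_P(k)>n\binom{m+r}{m+1}$. Suppose also that every
$\alpha\in\lambda P\cap\Z^m$ satisfies $\alpha_m<rs_m$ and
\begin{equation}\label{eq:explicit}
\alpha_j\le s_j\cdot\frac{\sqrt[m-1]{r}-1}{\sqrt[m-1]{r}-\frac1r},
\qquad 1\le j\le m-1.
\end{equation}
Then the Improved Method solves Problem~\ref{prob} for every integer
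$t>n-\Phi_{\lambda,r}$. It uses $O(n^3m^{3(r-1)})$ operations in $\Fq$, apart from
univariate root finding. The bound includes that task if $q$ is fixed or, more
generally, if $q=O(M^2)$.
\end{coro}

\begin{proof}
The fraction in \eqref{eq:explicit} is less than $1$, so $x_j<1$ for $j<m$.
Clearing its denominator gives $1-x_j/r\le\sqrt[m-1]{r}\,(1-x_j)$. The product of
these $m-1$ inequalities is \eqref{eq:adm}, so Theorem~\ref{thm:main} applies.
Finally,
\[
\binom{m+r}{m+1}=\prod_{i=1}^{r-1}\frac{m+1+i}{i}\le\frac52\,m^{r-1},
\]
because the factors with $i=1$, $i=2$ and $i\ge3$ are at most $2m$, $5m/4$ and
$m$ respectively.
\end{proof}

The cases $r=1$ and $m=1$ follow directly from Theorem~\ref{thm:main}. For $r=1$
the fraction in \eqref{eq:explicit} is undefined. Admissibility then means
$\alpha_j<s_j$ for all $j$, as in \cite[Theorem~5]{BGT}, and $M=n$. For $m=1$
admissibility means $\alpha_1<rs_1$, which is the hypothesis of
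\cite[Theorem~8]{BGT}. The count $O(M^3)$ is then $O(n^3)$ for fixed $r$. Some
dependence on $r$ is unavoidable here, as step~1 has $n\binom{r+1}{2}$ equations.

\begin{remark}
The restriction we have dropped is
$\alpha_j<s_j(\sqrt[m-2]{2}-1)/(\sqrt[m-2]{2}-\frac12)$. For fixed $m\ge3$ and
large $r$ it is the stronger of the two, since the fraction in
\eqref{eq:explicit} tends to $1$. For example, when $m=3$ it requires $x_j<2/3$,
whereas \eqref{eq:explicit} with $r=9$ allows $x_j\le9/13$.
\end{remark}

\begin{remark}\label{rem:cost}
In \cite{BGT} the cost of step~2 is quoted from \cite{Wu,PW}, and no dependence
on $q$ is displayed. A general root finder for that step also finds the roots of
any $Q\in\Fq[Y]$, which is why we list this cost separately. We do not claim that
it is bounded independently of $q$. For large fields one can use the standard
probabilistic algorithm, which finds the roots in $\Fq$ of a polynomial of degree
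$d$ with an expected $O(d^2\log q)$ operations \cite[Chapter~14]{vzGG}. The term
$O(qM)$ in Theorem~\ref{thm:main} then becomes an expected $O(M^2\log q)$.
\end{remark}

\section{Conclusion}

The decoding radius \eqref{eq:Phi} of \cite{BGT} follows from a dimension count,
the degree bound for the roots of a univariate polynomial, and the concavity of
$k\mapsto-1/k$. The same argument proves the product bound of Geil and Thomsen,
for $x_1,\ldots,x_{m-1}<1$ and $x_m<r$, under the single inequality
\eqref{eq:adm}, which is sharp in the sense of Remark~\ref{rem:sharp}. Like their
proof, it uses the lexicographic order, and that is all the decoder requires.

\end{document}
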